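\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,times}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\uc}{\texttt{UC}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Analyzing Unit Clause on Balanced Hidden Formulas\\ by Revealing Clauses Lazily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A satisfiable 3-SAT benchmark is only useful if it does not give its solution away. Jia, Moore and Strain hide an assignment $A$ by giving weight $q^j$ to each clause with $j>0$ literals that agree with $A$. Their main analytic result concerns the balanced value $q=(\sqrt5-1)/2$: the Unit Clause heuristic succeeds with constant probability if and only if the density is below $8/3$. Their derivation rests on the method of differential equations and on a two-type branching process.

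Here we give a short, self-contained proof that needs neither. We look at a clause only when it could force a new variable. The success probability is then controlled by the total length of a single queue, which we estimate from the first two moments of its steps. The proof covers every fixed density, including $8/3$ itself.
\end{abstract}

\section*{Introduction}

An incomplete SAT solver can only be judged on formulas that have solutions. An easy way to get these is to fix an assignment $A$ and draw random clauses that it satisfies. However, the literals then tend to agree with $A$, and a solver can exploit this. One remedy is to hide the complement of $A$ as well, giving the ``2-hidden'' formulas of \citet{ajm}. Another, due to \citet{jms}, is to weight a clause with $j>0$ agreeing literals by $q^j$. These ``$q$-hidden'' formulas are \emph{balanced} at $q^*=(\sqrt5-1)/2$, where each literal agrees with $A$ with probability $1/2$.

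A natural test of such a generator is the Unit Clause heuristic (\uc). At each step \uc\ satisfies a unit clause if it has one, and otherwise takes a \emph{free step}, making a uniformly random unset literal true. It fails if two complementary unit clauses appear. On ordinary or ``0-hidden'' random formulas with $n$ variables and $rn$ clauses, its threshold is $r=8/3$ \citep{cf}. The main analytic result of \citet{jms} is that balanced formulas have the same threshold.

Their argument follows \citet{ajm}. It tracks seven types of 2- and 3-clauses by differential equations, which are justified by the theorem of \citet{wormald}. The coefficients come from a two-type branching process of unit clauses, treated as in \citet{am}. Finally, it relies on the criterion that \uc\ succeeds with constant probability if this process stays subcritical, and fails if it becomes supercritical. Neither paper on hidden formulas proves this criterion, and it does not decide the case $r=8/3$. For 0-hidden formulas, \citet{dm} study that case with the methods of statistical physics.

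In this paper we prove the result from first principles, without counting 2-clauses or 3-clauses. We run \uc\ without looking for contradictions, and check for them once at the end. With a Poisson number of clauses, this gives an exact formula for the success probability. One quadratic potential then shows that the assignment stays nearly balanced and that unit clauses stay few. Success below $8/3$ follows from Jensen's inequality, with no separate treatment of the last variables. Failure at and above $8/3$ follows from the divergence of the harmonic series.

Several ingredients are borrowed. It is standard to view the unit clauses as a queue whose length governs the risk of a contradiction \citep{cf,fs,ach}. Revealing an edge of a Poisson hypergraph only when one of its vertices remains is the technique of \citet{dn} and \citet{dln}, and our queue is a signed version of the breadth-first walk of \citet{gold}. Quadratic potentials are classical in queueing theory, and inequality~\eqref{eq:hinge} is a discrete form of Tanaka's formula for local time. Our contribution is to combine these with a correction term that cancels the correlations created by $A$. We use no theorem from any of these papers.

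\section*{Balanced formulas}

Fix $r>0$ and let $m=\lfloor rn\rfloor$. Since \uc\ treats the two truth values alike, we may assume that $A$ sets every variable true. Give positive literals the sign $+1$ and negative ones the sign $-1$. A formula $F$ consists of $m$ independent clauses. Each has three distinct, uniformly random variables, and has signs $(a,b,c)$ with probability $w(a,b,c)$. Here $w$ is a fixed distribution, symmetric in its three arguments. We need just one property of it: for some $0\le\kappa<1$,
\begin{equation}\label{eq:balance}
w(+1,b,c)+w(-1,b,c)=\frac{1-\kappa bc}{4}\qquad\text{for all } b,c=\pm1 .
\end{equation}
In particular, each single sign is uniform.

For $q$-hidden formulas, the left side is proportional to $q$, $q+q^2$ or $q^2+q^3$ when none, one or both of $b,c$ are positive. At $q=q^*$ we have $q+q^2=1$, so these weights are $q,1,q$. Thus \eqref{eq:balance} holds with $\kappa=(1-q)/(1+q)=\sqrt5-2$. It also holds for 0-hidden formulas with $\kappa=0$, and for 2-hidden ones with $\kappa=1/3$.

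\begin{theorem}
Let $F$ be a $q^*$-hidden 3-SAT formula of fixed density $r$, or more generally let $w$ satisfy \eqref{eq:balance}. As $n\to\infty$, the probability that \uc\ succeeds on $F$ is bounded away from zero if $r<8/3$, and tends to zero if $r\ge8/3$.
\end{theorem}

Until the last part of the proof, we let the number of clauses be Poisson with mean $m$. The multiplicities of the possible clauses are then independent Poisson variables, and a clause with signs $(a,b,c)$ has mean $m\,w(a,b,c)/\binom n3$. Constants in $O(\cdot)$ depend only on $r$ and $w$, and ``with high probability'' means with probability $1-o(1)$.

\section*{Unit Clause heuristic as a queue}

In this section we describe \uc\ by a list of literals $\ell_1,\ell_2,\ldots$ on distinct variables. The list starts empty, and a variable is \emph{fresh} until it is listed. Step $t=1,\ldots,n$ has two parts.
\begin{enumerate}
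\item[(a)] If the list has only $t-1$ entries, append a uniformly random literal on a fresh variable.
\item[(b)] Set $\ell_t$ true. For each fresh variable $v$, go through the clauses
\[
\overline{\ell_s}\vee\overline{\ell_t}\vee y,\qquad s<t,\quad y\in\{v,\overline v\},
\]
in a fixed order, and \emph{query} whether each occurs in $F$. At the first one that does, append its literal $y$ and move on to the next variable.
\end{enumerate}
This procedure always ends with a complete assignment $B$.

We claim that \uc, given the same free choices, succeeds exactly when $B$ satisfies $F$. The outcome of unit propagation does not depend on its order, so we may let \uc\ follow the list. By induction, until two complementary unit clauses appear, the unit clauses after each step are precisely the unset entries. Indeed, a new unit clause $y$ is overlooked only if $y$ or $\overline y$ is already listed. If a complementary pair does appear, then \uc\ fails and $B$ violates one of the two clauses. Otherwise \uc\ succeeds and outputs $B$.

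The \emph{run} is the sequence of free choices and answers to queries. No clause is queried twice. Given any initial part of the run, the clauses not yet queried still have independent Poisson multiplicities with their original means.

\subsection*{One step}

Let \emph{time $t$} be the moment between (a) and (b) in step $t$, and let $\ex_t$ and $\Pr_t$ be conditional on the run up to that time. The \emph{queue} consists of the entries from $\ell_t$ on. Let $Q_t\ge1$ be its length, and let $Z_t$ be the number of literals appended in (b). For $t<n$,
\begin{equation}\label{eq:queue}
Q_{t+1}=\max(Q_t-1+Z_t,\,1).
\end{equation}
Write $a_t$ for the sign of $\ell_t$, and set
\[
D_t=\sum_{s<t}a_s,\qquad \Delta_t=|D_t|+Q_t,\qquad
\lambda_t=\frac{3r}{2}\,\frac tn\Bigl(1-\frac tn\Bigr).
\]

Let $y$ be a literal of sign $c$ whose variable is not among the first $t$ listed. Of the signs $a_s$ with $s<t$, exactly $(t-1\pm D_t)/2$ equal $\pm1$. By \eqref{eq:balance}, the clauses $\overline{\ell_s}\vee\overline{\ell_t}\vee y$ with $s<t$ therefore have total mean
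\begin{equation}\label{eq:rate}
\rho_t(c)=\frac{m}{\binom n3}\sum_{s<t}w(-a_s,-a_t,c)
=\frac{3rt}{4n^2}\,(1+\kappa a_tc)+O\Bigl(\frac{\Delta_t}{n^2}\Bigr).
\end{equation}
In particular, $\rho_t(c)=O(1/n)$.

The $n-t+1-Q_t$ fresh variables behave independently in (b). Each is appended with sign $c$ with probability $\rho_t(c)+O(n^{-2})$. Hence the expected number appended with sign $c$ is
\begin{equation}\label{eq:arrivals}
\frac{\lambda_t}{2}\,(1+\kappa a_tc)+O(\Delta_t/n).
\end{equation}
Moreover, $Z_t$ is conditionally binomial, with at most $n$ trials of probability $O(1/n)$. So for some constant $p>0$ and all large $n$,
\begin{equation}\label{eq:moments}
\ex_t Z_t=\lambda_t+O(\Delta_t/n),\qquad \ex_t Z_t^2=O(1),\qquad {\Pr}_t[Z_t=0]\ge p .
\end{equation}

\subsection*{The probability of success}

\begin{lemma}\label{lem:exact}
\uc\ succeeds with probability $\ex\,e^{-X}$, where $X$ is a function of the run and
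\[
\sum_{t<n}(Q_t-1)\min_c\rho_t(c)\;\le\;X\;\le\;\sum_{t<n}Q_{t+1}\max_c\rho_t(c).
\]
\end{lemma}

\begin{proof}
Every clause found by a query is satisfied by $B$. Let $X$ be the total mean of the clauses that $B$ violates and that were never queried. Given the run, all of them are absent with probability $e^{-X}$.

The clauses that $B$ violates are $\overline{\ell_s}\vee\overline{\ell_t}\vee\overline{\ell_u}$ with $s<t<u$, and such a clause can only be queried in step $t$. It is not queried if $u<t+Q_t$, since then $\ell_u$ is already listed at time $t$. It is queried if $u>t+Q_{t+1}$, since then the variable of $\ell_u$ stays fresh throughout step $t$. Summing over $s$, $u$ and $t$ gives both bounds.
\end{proof}

\subsection*{A quadratic potential}

To use these estimates we must show that $\Delta_t$ is small. By \eqref{eq:arrivals}, a literal tends to force others of its own sign. We cancel this bias by subtracting $\kappa\lambda_tD_t$ from the total sign of the list.

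\begin{lemma}\label{lem:potential}
Suppose that $T\le n$ and that $\lambda_t\le1$ for all $t\le T$. Then
\[
\max_{t\le T}\ex\,\Delta_t^2=O(n)\qquad\text{and}\qquad\sum_{t<T}(1-\lambda_t)\,\ex\,Q_t=O(n).
\]
\end{lemma}

\begin{proof}
Let $L_t$ be the sum of the signs of all entries at time $t$, and define
\[
Y_t=L_t-\kappa\lambda_tD_t,\qquad W_t=Y_t^2+Q_t^2 .
\]
For $t\le T$ we have $(1-\kappa)|D_t|\le|Y_t|+Q_t$, because $|L_t-D_t|\le Q_t$ and $\lambda_t\le1$. Thus $\Delta_t^2=O(W_t)$.

Free choices have mean sign zero, so \eqref{eq:arrivals} gives $\ex_t[L_{t+1}-L_t]=\kappa\lambda_ta_t+O(\Delta_t/n)$. Since $\lambda_{t+1}-\lambda_t=O(1/n)$, the term $\kappa\lambda_tD_t$ also changes by $\kappa\lambda_ta_t+O(\Delta_t/n)$. Therefore
\[
\ex_t[Y_{t+1}-Y_t]=O(\Delta_t/n),\qquad |Y_{t+1}-Y_t|\le Z_t+O(1).
\]
By \eqref{eq:queue} we also have $Q_{t+1}^2\le(Q_t+Z_t-1)^2+1$. Expanding both squares and using \eqref{eq:moments}, we find a constant $C$ such that for $t<T$,
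\begin{equation}\label{eq:drift}
\ex_tW_{t+1}\le\Bigl(1+\frac Cn\Bigr)W_t+C-2(1-\lambda_t)Q_t .
\end{equation}
Dropping the last term and iterating from $W_1=2$ gives $\ex\,W_t\le e^C(2+Cn)$, which proves the first claim. Taking expectations in \eqref{eq:drift} and summing over $t<T$ then proves the second.
\end{proof}

\section*{The threshold density}

The maximum of $\frac{3r}{2}x(1-x)$ is $3r/8$, and this is where $8/3$ comes from. We now treat the two sides of the threshold, and then return to formulas with exactly $m$ clauses.

\subsection*{Below $8/3$}

Here $1-\lambda_t\ge1-3r/8>0$ for every $t$. Lemma~\ref{lem:potential} with $T=n$, together with $Q_n=1$, gives $\sum_t\ex\,Q_t=O(n)$. Since $\rho_t(c)=O(1/n)$, Lemma~\ref{lem:exact} gives $\ex X=O(1)$. By Jensen's inequality, the success probability is at least $e^{-\ex X}$, which is bounded away from zero.

\subsection*{At and above $8/3$}

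Let $x_0\in(0,1/2]$ be the smallest root of $\frac{3r}{2}x(1-x)=1$. Lemma~\ref{lem:potential} applies with $T=\lfloor x_0n\rfloor$. For fixed $0<\varepsilon\le x_0/2$, consider the window
\[
I_\varepsilon=\{t:(x_0-\varepsilon)n\le t<T\},
\]
in which $1-\lambda_t\le2r\varepsilon$. We will show that the queue rarely has any given length in this window, so that it must often be long.

Fix an integer $i\ge1$, and let $V_i$ be the number of $t\in I_\varepsilon$ with $Q_t=i$. Write $z^+=\max(z,0)$. Checking the cases $Q_t>i$, $Q_t=i$ and $Q_t<i$ in \eqref{eq:queue} shows that
\begin{equation}\label{eq:hinge}
(Q_{t+1}-i)^+-(Q_t-i)^+\;\ge\;\xi_t:=(Z_t-1)\,\one[Q_t\ge i]+\one[Q_t=i,\ Z_t=0].
\end{equation}
The left side telescopes, so $\sum_{t\in I_\varepsilon}\xi_t\le Q_T$. On the other hand, \eqref{eq:moments} gives $\ex_t\xi_t\ge p\,\one[Q_t=i]-2r\varepsilon-O(\Delta_t/n)$. Hence
\[
pV_i\le2r\varepsilon^2n+Q_T+\sum_{t\in I_\varepsilon}O(\Delta_t/n)+\sum_{t\in I_\varepsilon}(\ex_t\xi_t-\xi_t).
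\]
Each of the last three terms has expected absolute value $O(\sqrt n)$. For the first two this follows from Lemma~\ref{lem:potential}. The third is a sum of at most $n$ martingale differences of bounded variance. Set $K=\max(3r/p,\,1/x_0)$. By Markov's inequality, with high probability
\begin{equation}\label{eq:visits}
V_i\le K\varepsilon^2n .
\end{equation}

Now fix an integer $j\ge1$ and take $\varepsilon=1/(2Kj)$. The window has $\varepsilon n-O(1)$ steps, and by \eqref{eq:visits} at most $jK\varepsilon^2n=\varepsilon n/2$ of them have $Q_t\le j$. So with high probability at least $n/(5Kj)$ of them have $Q_t>j$. All these windows lie in $I=I_{x_0/2}$. Thus for any fixed $J$, with high probability
\[
\sum_{t\in I}(Q_t-1)=\sum_{j\ge1}\#\{t\in I:Q_t>j\}\;\ge\;\frac{n}{5K}\sum_{j=1}^J\frac1j .
\]
Since $t\ge x_0n/2$ on $I$, Lemma~\ref{lem:exact} and \eqref{eq:rate} give
\[
X\ge\frac{3r(1-\kappa)x_0}{8n}\sum_{t\in I}(Q_t-1)-O\Bigl(\frac1{n^2}\sum_{t\in I}\Delta_t^2\Bigr).
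\]
The error term does not depend on $J$, and has expectation $O(1)$ by Lemma~\ref{lem:potential}. As $J$ is arbitrary and the harmonic series diverges, $X\to\infty$ in probability. Therefore the success probability $\ex\,e^{-X}$ tends to zero.

\subsection*{A fixed number of clauses}

It remains to condition on having exactly $m$ clauses. This is easy, because half of the formula plays no role. Call a clause \emph{safe} if $B$ satisfies its literal on the earliest listed of its three variables. Safe clauses are never queried and never violated. Since each single sign is uniform, their total mean is exactly $m/2$, whatever the run.

Let $S$ and $N$ count the safe and the unsafe clauses of the Poisson formula. Given the run and the multiplicities of all unsafe clauses, $S$ has law $\Po(m/2)$. So $S$ is independent of the pair consisting of $N$ and the outcome of \uc. Since $N+S$ has law $\Po(m)$, dividing generating functions shows that $N$ has law $\Po(m/2)$.

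Let $g(i)=\Pr[\text{\uc\ succeeds}\mid N=i]$. Conditioning on $N+S=m$ leaves $g$ unchanged and makes $N$ binomial. The success probabilities in the Poisson model and in the original model are thus
\[
\ex\,g\bigl(\Po(m/2)\bigr)\qquad\text{and}\qquad\ex\,g\bigl(\Bin(m,1/2)\bigr).
\]
Fix $M>0$. By Stirling's formula, both laws give probability of order $m^{-1/2}$ to each integer within $M\sqrt m$ of $m/2$, with constants depending only on $M$. By Chebyshev's inequality, each gives at most $1/M^2$ to all other integers together. So there is a constant $C_M$ such that, for large $n$, each success probability is at most $C_M$ times the other plus $1/M^2$. Taking $M$ large, we see that if one is bounded away from zero, or tends to zero, then the same holds for the other. This proves the theorem. \qed

\section*{Conclusions}

We have given an elementary proof that \uc\ succeeds with constant probability on balanced $q$-hidden 3-SAT formulas exactly when $r<8/3$. Apart from error terms, the hidden assignment enters only through the pair correlation $\kappa$, and one correction term removes it from the drift. The same proof gives the known thresholds for 0-hidden and 2-hidden formulas.

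We leave three questions for further work:
\begin{enumerate}
\item Determine the limit of $X$ for $r<8/3$, and how it depends on $\kappa$.
\item Find an equally direct treatment of deceptive formulas with $q<q^*$, for which \eqref{eq:balance} fails.
\item Prove the conjecture of \citet{jms} that simple DPLL algorithms take exponential time on balanced formulas for $r>8/3$.
\end{enumerate}

\end{document}
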